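\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\zl}{z_{\mathrm{lin}}}
\DeclareMathOperator{\dv}{div}

\title[Control of the Stefan problem through changes of topology]{Global control of the two-phase Stefan problem with surface tension through changes of topology}
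\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the two-phase Stefan problem with surface tension in any dimension $d\geqslant2$, in a periodic box or a bounded analytic domain, with constant wall temperature. We work with Luckhaus's weak solutions, whose phase minimizes the energy at fixed enthalpy. They exist for all times and may change topology. The target is a smooth equilibrium whose interface avoids the wall and whose phase is the unique such minimizer. The control is a heat source on a measurable set meeting each connected component of the target phases in positive measure. We prove that, for every $T>0$, one linear sampled feedback brings every weak solution, from every state of finite energy, exactly to the target by time $T$. The size, regularity and topology of the initial phases are unrestricted, and the cost is bounded linearly by the initial distance to the target. In the box, for $d\leqslant3$, the condition on the control set is necessary for such a bound. From any set of positive measure, we also obtain approximate controllability in energy to every state whose phase is the unique minimizer.
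\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

{\small\noindent\textbf{AMS Subject Classification.} 93B05, 93D15, 35R35, 80A22, 49Q20.}

\section{Introduction and main results}

A melting or freezing material seldom keeps its topology. Crystals appear, merge, split and vanish, and a classical solution of the Stefan problem ends at the first such event. With surface tension, the evolution can be continued by means of the weak solutions of Luckhaus \cite{Lu}, in which the phases are sets of finite perimeter.

Geshkovski and Maity \cite{GM} showed that, in the presence of surface tension, a localized heat source can bring both the temperature and the free boundary exactly to rest. Their theorem concerns small, regular graphs in two dimensions. They point to the lack of a global theory of strong solutions as the obstacle to a result for large data, and they leave higher dimensions and other geometries open. We address these questions for the two-phase problem by controlling the weak solutions themselves.

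\subsection{Setup}
Let $d\geqslant2$, $\sigma>0$ and $\T:=\R/2\pi\mathbb Z$. The container $\Omega$ and the wall temperature $\theta_*$ are always of one of the following two kinds.
\begin{itemize}
\item[(B)] $\Omega=\T^{d-1}\times(-1,1)$ and $\theta_*=0$.
\item[(C)] $\Omega\subset\R^d$ is a bounded, connected open set with real-analytic boundary, and $\theta_*\in\R$.
\end{itemize}
The unknowns are the temperature $\theta$ and the characteristic function $\chi$ of the liquid. Their sum $e=\theta+\chi$ is the enthalpy. Let $\nu$ be the unit normal pointing out of the liquid, and $H=\dv\nu$ the mean curvature of the interface. The system is
\begin{equation}\label{eq:stefan}
\boxed{\begin{cases}
\partial_t(\theta+\chi)-\Delta\theta=u1_\omega&\text{in }(0,T)\times\Omega,\\
\theta=\sigma H&\text{on the interface},\\
\theta=\theta_*&\text{on }(0,T)\times\partial\Omega,\\
(\theta+\chi)_{|t=0}=e^0&\text{in }\Omega,
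\end{cases}}
\end{equation}
where $u$ is the control and $\omega\subset\Omega$ is measurable.

Write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\|z\|_{-1}:=\|\nabla(-\Delta)^{-1}z\|$ for that of $H^{-1}(\Omega)$, where $\Delta$ is the Dirichlet Laplacian. Let $\X:=BV(\Omega;\{0,1\})$ and $P(\chi):=|\nabla\chi|(\Omega)$. The energy of a pair, and that of an enthalpy $e\in L^2(\Omega)$, are
\[
E(\theta,\chi):=\frac12\|\theta-\theta_*\|^2+\sigma P(\chi)-\theta_*\int_\Omega\chi,
\qquad F(e):=\min_{\chi\in\X}E(e-\chi,\chi).
\]
We set $F=+\infty$ on $H^{-1}(\Omega)\setminus L^2(\Omega)$. A pair $(\theta,\chi)\in L^2(\Omega)\times\X$ is \emph{minimal} if $E(\theta,\chi)=F(\theta+\chi)$, that is, if
\begin{equation}\label{eq:min}
\sigma P(\chi)\leqslant\sigma P(\chi')+\int_\Omega\theta(\chi-\chi')+\frac12\int_\Omega|\chi-\chi'|\qquad\text{for all }\chi'\in\X.
\end{equation}
It is \emph{strictly minimal} if the inequality is strict for $\chi'\neq\chi$. The weak form of the Gibbs--Thomson law $\theta=\sigma H$ is
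\begin{equation}\label{eq:GT}
\sigma\int_\Omega(\dv X-\nu\cdot\nabla X\,\nu)\dd|\nabla\chi|=\int_\Omega\chi\dv(\theta X)\qquad\text{for all }X\in C_c^\infty(\Omega;\R^d).
\end{equation}

\begin{definition}\label{def:sol}
Let $e^0\in L^2(\Omega)$ and $u\in L^2((0,T)\times\omega)$. A \emph{Luckhaus solution} of \eqref{eq:stefan} is a pair with $\theta-\theta_*\in L^2(0,T;H_0^1(\Omega))$ and $\chi:(0,T)\times\Omega\to\{0,1\}$ measurable, such that:
\begin{enumerate}
\item $e=\theta+\chi$ lies in $H^1(0,T;H^{-1}(\Omega))$, $\partial_te=\Delta\theta+u1_\omega$, and $e(0)=e^0$;
\item for a.e.\ $t$, the pair $(\theta(t),\chi(t))$ is minimal and satisfies \eqref{eq:GT};
\item there is a function $\E:[0,T]\to\R$ such that $\E(t)\geqslant F(e(t))$ for all $t$, with equality for $t=0$ and for a.e.\ $t$, and
\begin{equation}\label{eq:energy}
\E(t)+\frac12\int_s^t\|\nabla\theta\|^2\leqslant\E(s)+\frac12\int_s^t\|u1_\omega\|_{-1}^2\qquad\text{for all }s\leqslant t.
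\end{equation}
\end{enumerate}
\end{definition}

Such solutions exist for all $e^0$ and $u$, by the method of \cite{Lu,RS}; see Proposition~\ref{prop:existence}. We do not assume that they are unique. From now on, ``solution'' means Luckhaus solution.

We call $(\theta_*,\chi_*)$ a \emph{regular equilibrium} if $\chi_*$ is the characteristic function of a smooth open set whose boundary in $\Omega$ is a compact hypersurface $\Gamma\subset\Omega$, possibly empty, on which $\sigma H=\theta_*$. In case (B), the maximum principle shows that each component of $\Gamma$ is a horizontal torus. In case (C), each component is a round sphere, by Alexandrov's theorem. We put $e_*:=\theta_*+\chi_*$ and measure the distance to the equilibrium by
\[
\dist(e)^2:=\big(F(e)-F(e_*)\big)_++\|e-e_*\|_{-1}^2 .
\]

Strict minimality is easy to check. Suppose that $\chi$ has a smooth compact interface in $\Omega$. Let $\xi$ be a Lipschitz field with $|\xi|\leqslant1$, equal to $\nu$ on the interface and to $0$ on $\partial\Omega$. Then $P(\chi')-P(\chi)\geqslant\int(\chi'-\chi)\dv\xi$, so that
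\begin{equation}\label{eq:calib}
\|\sigma\dv\xi-\theta\|_{L^\infty}<\tfrac12\quad\Longrightarrow\quad(\theta,\chi)\text{ is strictly minimal.}
\end{equation}
Thus any such shape, at temperature $0$, is strictly minimal once $\sigma$ is small enough in terms of the shape. The same holds in case (C) for the equilibrium made of finitely many disjoint closed balls in $\Omega$ of a common radius $R_0$, with $\theta_*=\pm\sigma(d-1)/R_0$.

\subsection{Main results}
Since several solutions may issue from one state, the control is allowed to observe the state. A \emph{linear sampled feedback} consists of times $0=t_0<t_1<\cdots$ increasing to some $T_0<T$, and of bounded linear operators $\mathbf K_j:H^{-1}(\Omega)\to L^2((t_j,t_{j+1})\times\omega)$. A \emph{closed-loop solution} is a solution whose control satisfies
\begin{equation}\label{eq:feedback}
u=\mathbf K_j\big(e(t_j)-e_*\big)\ \text{ on }(t_j,t_{j+1}),\qquad u=0\ \text{ on }(T_0,T).
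\end{equation}

\begin{theorem}\label{thm:main}
Let $T>0$, and let $(\theta_*,\chi_*)$ be a strictly minimal regular equilibrium with interface $\Gamma$. Suppose that $|\omega\cap G|>0$ for every connected component $G$ of $\Omega\setminus\Gamma$. Then there are a linear sampled feedback and a constant $C$ with the following properties. For every $e^0\in L^2(\Omega)$ a closed-loop solution exists. Every closed-loop solution satisfies
\[
e(T)=e_*,\qquad(\theta,\chi)=(\theta_*,\chi_*)\ \text{ a.e.\ in }(T_0,T)\times\Omega,
\]
and
\begin{equation}\label{eq:cost}
\|u\|_{L^2((0,T)\times\omega)}+\sup_{0\leqslant t\leqslant T}\dist(e(t))\leqslant C\,\dist(e^0).
\end{equation}
\end{theorem}

The feedback does not depend on $e^0$. The initial state may contain infinitely many crystals or no interface at all, and the target need not be dynamically stable.

In the box, \eqref{eq:calib} with $\xi=(0,\dots,0,1-|x_d|)$ gives a two-phase, large-data counterpart of the theorem of \cite{GM}.

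\begin{corollary}\label{cor:box}
Let $\Omega=\T^{d-1}\times(-1,1)$, $0<\sigma<\frac12$ and $T>0$. Suppose that $\omega$ meets both $\{x_d<0\}$ and $\{x_d>0\}$ in positive measure. Then one linear sampled feedback brings every solution, from every $e^0\in L^2(\Omega)$, to the state $\theta=0$, $\chi=1_{\{x_d<0\}}$ by time $T$.
\end{corollary}

For $\sigma>\frac12$ this rest state is not a Luckhaus solution, since \eqref{eq:min} fails for $\chi'\equiv1$.

The first stage of the feedback works from any control set, and for targets that need not be smooth or stationary.

\begin{theorem}\label{thm:approx}
Let $T,\eta>0$ and $|\omega|>0$. Let $(\theta_1,\chi_1)$ be a strictly minimal pair with enthalpy $e_1$. There are times $0<s_0<s_1<T$ and a bounded linear operator $\mathbf K:H^{-1}(\Omega)\to L^2((s_0,T)\times\omega)$ with the following property. For every $e^0\in L^2(\Omega)$ there are solutions with $u=0$ on $(0,s_0)$ and $u=\mathbf K(e(s_0)-e_1)$ on $(s_0,T)$, and all of them satisfy
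\[
\|\theta(t)-\theta_1\|+\|\chi(t)-\chi_1\|+|P(\chi(t))-P(\chi_1)|\leqslant\eta\qquad\text{for a.e.\ }t\in(s_1,T).
\]
\end{theorem}

Finally, the hypothesis on $\omega$ in Theorem~\ref{thm:main} cannot be dropped.

\begin{theorem}\label{thm:necessary}
Let $d\leqslant3$, and let $(\theta_*,\chi_*)$ be a strictly minimal regular equilibrium. Suppose that some component $G$ of $\Omega\setminus\Gamma$ is a ball or a horizontal slab, and that $|\omega\cap G|=0$. Then, for all $T,C>0$, there are data $e^0$ arbitrarily close to $e_*$ in $L^2(\Omega)$ for which no solution with $\|u\|_{L^2}\leqslant C\,\dist(e^0)$ satisfies $e(T)=e_*$.
\end{theorem}

In the box every component is a slab. There, for $d\leqslant3$, the condition on $\omega$ is therefore necessary and sufficient for exact control with the bound \eqref{eq:cost}.

\subsection{Strategy of proof}
We have no solution map to linearize and no parametrization of the interface. The proof uses only inequalities that hold for every weak solution.
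\smallskip

\noindent\textit{\textbf{Part 1.} The linearized operator.} At a regular equilibrium, the linearization is self-adjoint in $H^{-1}(\Omega)$. Its eigenfunctions with eigenvalue at most $\mu^2$ are analytic up to the boundary in each phase, with bounds $e^{C\mu}$. This gives a spectral inequality on $\omega$.
\smallskip

\noindent\textit{\textbf{Part 2.} Erasing the initial geometry.} Whatever the control does, $0\leqslant\chi\leqslant1$. Hence latent heat changes the enthalpy by only $O(\sqrt t)$ in $H^{-1}$ during a time $t$. We apply a very fast control designed for the plain heat equation, and then pause. Dissipation and minimality turn closeness in $H^{-1}$ into closeness in energy. This proves Theorem~\ref{thm:approx}.
\smallskip

\noindent\textit{\textbf{Part 3.} A nonlinear spectral gap.} Near the equilibrium we distinguish two kinds of times. If $\|\nabla\theta\|>1$, the dissipation dominates all error terms. If $\|\nabla\theta\|\leqslant1$, we show that $\theta$ is bounded in $L^{2d}$, so that the interface is almost area-minimizing and is a small $C^1$ graph. In both cases the low modes of the enthalpy follow the linear dynamics up to a superlinear error. The rest of the energy is dissipated at a rate of order $\mu^2$.
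\smallskip

\noindent\textit{\textbf{Part 4.} Iteration.} Cancelling the low modes and then waiting reduces a distance $\delta$ to $\delta^{5/4}$ in a time of order $1/|\log\delta|$. These times are summable, and Theorem~\ref{thm:main} follows.

\subsection{Outline}
Section~\ref{sec:discussion} places the results in the literature and describes their limits. Section~\ref{sec:linear} treats the linearized operator, and Section~\ref{sec:approx} proves Theorem~\ref{thm:approx}. Section~\ref{sec:static} contains the estimates at a fixed time. Theorems~\ref{thm:main} and \ref{thm:necessary} are proved in Section~\ref{sec:main}. Section~\ref{sec:epilogue} lists open problems.

\subsection{Notation}
We write $f\lesssim g$ for $f\leqslant Cg$. Constants may depend on $\Omega$, $\sigma$, $\theta_*$, $\omega$ and the target, but never on the solution or on the frequency $\mu\geqslant1$. Constants and powers of $\mu$ are absorbed into $e^{C\mu}$. The Dirichlet heat semigroup is $S(t)$, and
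\[
v:=\theta-\theta_*,\qquad D:=\|\nabla\theta\|^2 .
\]

\section{Discussion}\label{sec:discussion}

\subsection{Previous work}
The closest result is \cite{GM}. It gives null-controllability of the one-phase problem in $\T\times(-1,1)$, for temperatures and heights that are small in $H^1\times H^{5/2}$. We keep its use of the energy to symmetrize the linearized problem, and of a frequency iteration.

Without surface tension, local results are known in one dimension for one phase \cite{BFS} and for two phases \cite{AFLS}, and also in radial symmetry \cite{LY}. Barbu \cite{Ba} works with an enthalpy formulation without surface tension, and his aim is to make the transition region cover a given set. We know of no earlier exact controllability theorem for weak solutions of the Gibbs--Thomson problem, or for initial interfaces of arbitrary topology.

Several ingredients come from elsewhere.
\begin{itemize}
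\item The solution concept is due to Luckhaus \cite{Lu}. Rossi and Savar\'e \cite{RS} treat it as a gradient flow of the reduced energy $F$.
\item Approximate controllability by comparison with the linear heat equation is classical for semilinear equations; see \cite{FPZ}.
\item The passage from analyticity to spectral inequalities on measurable sets follows \cite{Ve,AEWZ}.
\item Alternating control and dissipation is the method of Lebeau and Robbiano \cite{LR}. For nonlinear and feedback versions, see \cite{ACU,Xi,Ma}.
\item Reducing a minimality statement to graphs by penalization and regularity theory goes back to \cite{CL,AFM}.
\item Extracting regular interfaces from bounds on the dissipation is used in the long-time analysis of geometric flows, for instance in \cite{JMPS}.
\end{itemize}
The main new steps are Propositions~\ref{prop:erase} and \ref{prop:gap}, together with the bound in Lemma~\ref{lem:latent}(2) that links them in every dimension.

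\subsection{Scope}

\begin{remark}[The model]
We treat two phases with equal thermal coefficients, and we make no claim about the one-phase problem. The two are related at the linear level. In the setting of Corollary~\ref{cor:box}, the part of the linearized system that is even in $x_d$ is the linear system of \cite{GM}, up to normalization.
\end{remark}

\begin{remark}[Minimality]
Condition \eqref{eq:min} is a nucleation rule: it forbids large regions of strongly superheated solid or supercooled liquid. It is what allows a heat source to create an interface, and our proofs depend on it. They do not cover the solutions that R\"oger \cite{Ro} constructs by local minimization, nor classical solutions that violate \eqref{eq:min}. The inequality \eqref{eq:energy}, on the other hand, is weaker than the usual energy inequality, which only enlarges the class of solutions covered.
\end{remark}

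\section{The linearized operator}\label{sec:linear}

In this section $\Gamma$ is either the interface of a regular equilibrium or the empty set. When it is empty, all terms on $\Gamma$ are omitted.

\subsection{Functional setting}
Fix $\rho>0$ so small that $(y,r)\mapsto y+r\nu(y)$ is a diffeomorphism from $\Gamma\times(-\rho,\rho)$ onto a tube with closure in $\Omega$. In these coordinates the metric is $\mathrm dr^2+\gamma(r)^2g_\Gamma$. Here $\gamma=1$ near a torus and $\gamma=1\pm r/R_0$ near a sphere of radius $R_0$. We may assume $\frac12\leqslant\gamma\leqslant2$. The Jacobian $m:=\gamma^{d-1}$ satisfies
\begin{equation}\label{eq:jac}
m(0)=1,\qquad m'(0)=H,\qquad m''(0)=H^2-b,
\end{equation}
where $b=0$ on a torus and $b=(d-1)/R_0^2$ on a sphere.

Let $\V:=L^2(\Omega)\times H^1(\Gamma)$, and set
\[
q(h,g):=\sigma\int_\Gamma(\nabla h\cdot\nabla g-bhg),\qquad Q(v,h):=\|v\|^2+q(h,h).
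\]
Let $\delta_\Gamma$ be the surface measure on $\Gamma$. The map $(v,h)\mapsto v+h\delta_\Gamma$ from $\V$ to $H^{-1}(\Omega)$ is compact and injective, and has dense range. The map $(v,h)\mapsto h$ is compact from $\V$ to $L^2(\Gamma)$. Ehrling's lemma therefore gives $K_0\geqslant1$ such that
\begin{equation}\label{eq:garding}
\|(v,h)\|_\V^2\lesssim Q(v,h)+K_0\|v+h\delta_\Gamma\|_{-1}^2\lesssim\|(v,h)\|_\V^2 .
\end{equation}
So $Q$ defines a self-adjoint operator on $H^{-1}(\Omega)$ with compact resolvent. Let $z_k=v_k+h_k\delta_\Gamma$ be an orthonormal basis of eigenvectors, with eigenvalues $\lambda_k\geqslant-K_0$. The functions $\psi_k:=(-\Delta)^{-1}z_k$ form an orthonormal basis of $H_0^1(\Omega)$. The eigenvalue equation reads
\[
\int_\Omega v_kv+q(h_k,g)=\lambda_k\Big(\int_\Omega\psi_kv+\int_\Gamma\psi_kg\Big)\qquad\text{for all }(v,g)\in\V.
\]
Thus $v_k=\lambda_k\psi_k$, and
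\begin{equation}\label{eq:eigen}
-\Delta\psi_k=\lambda_k\psi_k+h_k\delta_\Gamma,\qquad q(h_k,g)=\lambda_k\int_\Gamma\psi_kg\quad\text{for all }g\in H^1(\Gamma).
\end{equation}
The $k$-th coefficient of $z\in H^{-1}(\Omega)$ is $\langle z,\psi_k\rangle$. For $\mu^2\geqslant K_0$, let $I_\mu:=\{k:\lambda_k\leqslant\mu^2\}$, and let $\Pi_\mu$ be the orthogonal projection onto the span of $(z_k)_{k\in I_\mu}$. By \eqref{eq:garding},
\begin{equation}\label{eq:high}
\|(1-\Pi_\mu)(v+h\delta_\Gamma)\|_{-1}\lesssim\mu^{-1}\|(v,h)\|_\V .
\end{equation}

\subsection{A spectral inequality}

\begin{proposition}\label{prop:spectral}
Suppose that $\omega$ meets every component of $\Omega\setminus\Gamma$ in positive measure, and let $\mu^2\geqslant K_0$. Then $\#I_\mu\lesssim\mu^{2d}$, and
\begin{align}
\|\psi_k\|_{W^{1,\infty}(\Omega)}+\|h_k\|_{C^1(\Gamma)}&\leqslant e^{C\mu}&&\text{for }k\in I_\mu,\label{eq:eigbound}\\
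|c|&\leqslant e^{C\mu}\Big\|\sum_{k\in I_\mu}c_k\psi_k\Big\|_{L^2(\omega)}&&\text{for }c\in\R^{I_\mu}.\label{eq:spectral}
\end{align}
\end{proposition}

\begin{proof}
\textbf{Step 1.} \emph{Counting.} Let $\Psi=\sum_{I_\mu}c_k\psi_k$ and $(v,h)=\sum_{I_\mu}c_k(v_k,h_k)$. By \eqref{eq:garding}, $\|(v,h)\|_\V\lesssim\mu|c|$. The trace and Poincar\'e inequalities give
\[
|c|^2=\|\nabla\Psi\|^2=\int_\Omega v\Psi+\int_\Gamma h\Psi\lesssim\mu|c|\,\|\Psi\|^{1/2}\|\nabla\Psi\|^{1/2},
\]
and hence
\begin{equation}\label{eq:bernstein}
|c|=\|\nabla\Psi\|\lesssim\mu^2\|\Psi\|.
\end{equation}
The min-max principle and Weyl's law for the Dirichlet Laplacian now give $\#I_\mu\lesssim\mu^{2d}$.

\textbf{Step 2.} \emph{The trace on $\Gamma$ is analytic.} Fix $k\in I_\mu$, so that $|\lambda_k|\leqslant\mu^2$, and fix a component of $\Gamma$. Let $(Y_l)$ be an orthonormal basis of $L^2$ of this component, with $-\Delta_\Gamma Y_l=n_l^2Y_l$ and $n_l\geqslant0$. Put
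\[
f_l(r):=\int\psi_k(y+r\nu(y))Y_l(y)\dd y,\qquad\eta_l:=\int h_kY_l .
\]
Dropping the index $l$, we deduce from \eqref{eq:eigen} that, for $\varphi\in H_0^1(-\rho,\rho)$,
\[
\int_{-\rho}^\rho\Big(f'\varphi'+\Big(\frac{n^2}{\gamma^2}-\lambda_k\Big)f\varphi\Big)m\dd r=\eta\,\varphi(0),\qquad\sigma(n^2-b)\eta=\lambda_kf(0).
\]
Suppose that $n\geqslant C_0\mu$, where $C_0$ is a large constant. Then $|\eta|\leqslant|f(0)|$ and $n^2/\gamma^2-\lambda_k\geqslant n^2/8$. Take $\varphi=\zeta^2f$ with $\zeta(r)=\sinh(n(\rho-|r|)/4)$. Since $(\zeta')^2=n^2(1+\zeta^2)/16$, we obtain
\[
\int_{-\rho}^\rho\Big(|(\zeta f)'|^2+\frac{n^2}{16}|\zeta f|^2\Big)m\dd r\leqslant|\zeta(0)f(0)|^2+\frac{n^2}{16}\int_{-\rho}^\rho f^2m\dd r.
\]
The left side is at least a fixed multiple of $n|\zeta(0)f(0)|^2$. For $C_0$ large it follows that $|f(0)|^2\lesssim ne^{-n\rho/2}\int f^2m$. We use this for $n_l\geqslant C_0\mu$, and $\|\psi_k\|_{L^2(\Gamma)}\lesssim1$ for the other indices, to get
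\[
\sum_le^{\rho n_l/4}|f_l(0)|^2\leqslant e^{C\mu}.
\]
Hence $\|\Delta_\Gamma^j\psi_k\|_{L^2(\Gamma)}\leqslant e^{C\mu}C^j(2j)!$ for all $j$. By the theorem on elliptic iterates \cite{KN}, the derivatives of order $j$ of $\psi_k|_\Gamma$, in a fixed finite analytic atlas, are bounded by $e^{C\mu}C^jj!$.

\textbf{Step 3.} \emph{Analyticity in each phase.} Let $G$ be a component of $\Omega\setminus\Gamma$. Its boundary is analytic. We use analytic regularity for the Dirichlet problem \cite{MN} in the following form. Suppose that $U$ is harmonic in $(-2,2)\times G$, with $\|U\|_{H^1}\leqslant B$. Suppose also that the derivatives of order $j$ of its trace on $(-2,2)\times\partial G$ are bounded by $BC^jj!$. Then $|\partial^\alpha U|\leqslant B(C')^{|\alpha|+1}|\alpha|!$ on $(-1,1)\times G$, where $C'$ depends only on $C$ and $G$.

By Step 2, this applies with $B=e^{C\mu}$ to $U(s,x)=\cosh(\sqrt{\lambda_k}\,s)\psi_k(x)$, whatever the sign of $\lambda_k$. At $s=0$ we find
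\begin{equation}\label{eq:analytic}
\sup_G|\partial^\alpha\psi_k|\leqslant e^{C\mu}C^{|\alpha|}|\alpha|! .
\end{equation}
The function $\psi_k$ is continuous across $\Gamma$, and $-h_k$ is the jump of its normal derivative. This proves \eqref{eq:eigbound}.

\textbf{Step 4.} \emph{Propagation of smallness.} We recall the estimate of \cite{Ve}, as stated in \cite[Theorem 4]{AEWZ}. If $|\partial^\alpha f|\leqslant BC^{|\alpha|}|\alpha|!$ on a ball $B_{2r}$, and $W\subset B_r$ has positive measure, then
\[
\|f\|_{L^\infty(B_r)}\leqslant C'B^{1-\vartheta}\|f\|_{L^1(W)}^\vartheta .
\]
Here $C'$ and $\vartheta\in(0,1)$ depend only on $d$, $C$, $r$ and $|W|$.

By \eqref{eq:analytic} and Step 1, $\Psi|_G$ extends by its Taylor series to balls of a fixed radius around the points of $\overline G$. The extensions satisfy such bounds with $B=e^{C\mu}|c|$. Start from a ball meeting $\omega\cap G$ in positive measure, and cover $G$ by finitely many chains of balls overlapping inside $G$. Doing this for each $G$, we obtain some $\vartheta\in(0,1)$, independent of $\mu$, such that
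\[
\|\Psi\|\lesssim(e^{C\mu}|c|)^{1-\vartheta}\|\Psi\|_{L^2(\omega)}^\vartheta .
\]
Together with \eqref{eq:bernstein}, this gives \eqref{eq:spectral}.
\end{proof}

For $\Gamma=\emptyset$, \eqref{eq:spectral} is the known spectral inequality for the Dirichlet Laplacian on a measurable set. It implies that the heat equation is null-controllable in $L^2(\Omega)$ in any time \cite{LR,Mi}. Waiting for a time $\tau/2$ and then using the null control of least norm, we obtain the following.

\begin{corollary}\label{cor:heat}
Let $|\omega|>0$ and $\tau>0$. There is a bounded linear operator $\mathbf K^\tau:H^{-1}(\Omega)\to L^2((0,\tau)\times\omega)$ such that $u=\mathbf K^\tau g$ satisfies
\[
S(\tau)g+\int_0^\tau S(\tau-s)(u(s)1_\omega)\dd s=0.
\]
\end{corollary}

\section{Proof of Theorem \ref{thm:approx}}\label{sec:approx}

Fix a minimal pair $(\theta_1,\chi_1)$, and put $e_1:=\theta_1+\chi_1$ and $v_1:=\theta_1-\theta_*$. Given a solution, set
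\[
w:=\chi-\chi_1,\qquad z:=e-\theta_*-\chi_1=v+w.
\]
We split $z=\zl+R$, where
\[
\zl(t):=S(t)z(0)+\int_0^tS(t-s)(u(s)1_\omega)\dd s.
\]

\subsection{The effect of latent heat}
The next estimates are uniform in the control and in the initial state.

\begin{lemma}\label{lem:latent}
Every solution has the following properties.
\begin{enumerate}
\item $\|R(t)\|_{-1}^2+\int_0^t\|R\|^2\leqslant|\Omega|\,t$ for all $t$.
\item For a.e.\ $t\leqslant1$, if $\|\zl(t)\|_{L^\infty}\leqslant1$ and $D(t)\leqslant1$, then $\|\theta(t)\|_{L^{2d}}\leqslant M$. The constant $M$ depends only on $\Omega$ and $\theta_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Test $\partial_tz=\Delta(z-w)+u1_\omega$ against the $j$-th Dirichlet eigenfunction, with eigenvalue $\kappa_j$. The coefficients of $R$ and $w$ satisfy $R_j'+\kappa_jR_j=\kappa_jw_j$ and $R_j(0)=0$. Hence $(R_j^2/\kappa_j)'+R_j^2\leqslant w_j^2$. Summing, integrating and using $|w|\leqslant1$, we get (1).

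The same equations give, for $0<r\leqslant1$,
\[
S(r)R(t)=-\int_0^t\Delta S(t-s+r)w(s)\dd s.
\]
The heat semigroup is analytic on $L^{4d}(\Omega)$, so $\Delta S(s)$ has norm $O(1/s)$ on this space. Since $v=\zl+R-w$, the hypotheses of (2) yield
\[
\|S(r)v(t)\|_{L^{4d}}\lesssim1+|\log r|,\qquad\|S(r)v(t)-v(t)\|\leqslant\sqrt{rD(t)}\leqslant\sqrt r .
\]
Now write
\[
v=S(1)v+\sum_{j\geqslant0}\big(S(2^{-j-1})-S(2^{-j})\big)v .
\]
By H\"older's inequality between $L^2$ and $L^{4d}$, the $j$-th term is $O\big((1+j)2^{-j/(4d-2)}\big)$ in $L^{2d}$. Summing proves (2).
\end{proof}

\subsection{From weak closeness to closeness in energy}

\begin{proposition}\label{prop:erase}
Let $|\omega|>0$ and $\eta>0$. For all sufficiently small $\tau>0$, the following holds with $t_1:=\sqrt\tau$. Every solution on $[0,t_1]$ with
\[
u=\mathbf K^\tau(e(0)-e_1)\ \text{ on }(0,\tau),\qquad u=0\ \text{ on }(\tau,t_1)
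\]
satisfies $\zl(t)=S(t)v_1$ on $[\tau,t_1]$, and
\[
\|e(t)-e_1\|_{-1}\leqslant\eta,\qquad\E(t)\leqslant F(e_1)+\eta\qquad\text{for all }t\in[t_1/2,t_1].
\]
The threshold for $\tau$ is independent of the solution and of $e(0)$.
\end{proposition}

\begin{proof}
Below, $o(1)$ denotes a quantity that tends to $0$ with $\tau$, uniformly over all solutions.

Since $z(0)=v_1+(e(0)-e_1)$, Corollary~\ref{cor:heat} gives $\zl(t)=S(t)v_1$ on $[\tau,t_1]$. On this interval,
\[
e-e_1=p+R,\qquad\text{where }p(t):=S(t)v_1-v_1\text{ and }\|p(t)\|=o(1).
\]
The bound in $H^{-1}$ follows from Lemma~\ref{lem:latent}(1). Using $\chi_1$ as a competitor in the definition of $F$, we also have
\begin{equation}\label{eq:Fupper}
\E(t)\leqslant F(e_1)+\|v_1\|\,\|p+R\|+\tfrac12\|p+R\|^2\qquad\text{for a.e.\ }t\in(\tau,t_1).
\end{equation}

The mean of $\|R\|^2$ over $(\tau,2\tau)$ is at most $2|\Omega|$. So $\E\leqslant C$ at some time in that interval. Since $u=0$ afterwards and $E$ is bounded below, \eqref{eq:energy} gives
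\[
\int_{2\tau}^{t_1}D\leqslant C,\qquad P(\chi(t))\leqslant C\quad\text{for a.e.\ }t\in(2\tau,t_1),
\]
with $C$ independent of $\tau$. On the other hand, $\int_{2\tau}^{t_1/2}\mathrm ds/s\to\infty$ as $\tau\to0$. Hence $sD(s)=o(1)$ on a subset of $(2\tau,t_1/2)$ of positive measure. Fix such a time $s$ at which all the preceding almost-everywhere statements hold.

The function $w(s)-v_1$ lies in a fixed compact subset of $L^2(\Omega)$. Given $\varepsilon>0$, we may therefore write it as $f+g$, with $f\in H_0^1(\Omega)$, $\|\nabla f\|\leqslant C_\varepsilon$ and $\|g\|\leqslant\varepsilon$. At time $s$ we have $R=v+f+g-p$, so
\begin{align*}
\|R\|^2&\leqslant\|R\|_{-1}\big(\sqrt{D(s)}+C_\varepsilon\big)+(\varepsilon+\|p\|)\|R\|\\
&\leqslant\sqrt{|\Omega|}\,\big(\sqrt{sD(s)}+C_\varepsilon\sqrt{t_1}\big)+(\varepsilon+o(1))\|R\|.
\end{align*}
As $\varepsilon$ is arbitrary, $\|R(s)\|=o(1)$. Then \eqref{eq:Fupper} gives $\E(s)\leqslant F(e_1)+o(1)$. Finally, $\E$ is nonincreasing on $[s,t_1]$.
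\end{proof}

\begin{lemma}\label{lem:compact}
Suppose that $(\theta_1,\chi_1)$ is strictly minimal. If $\theta^n+\chi^n\to e_1$ in $H^{-1}(\Omega)$ and $\limsup E(\theta^n,\chi^n)\leqslant F(e_1)$, then $\theta^n\to\theta_1$ and $\chi^n\to\chi_1$ in $L^2(\Omega)$, and $P(\chi^n)\to P(\chi_1)$.
\end{lemma}

\begin{proof}
Any subsequence has a further subsequence along which $\chi^n\to\chi'$ in $L^2$ and $\theta^n\rightharpoonup e_1-\chi'$ in $L^2$. By lower semicontinuity, $E(e_1-\chi',\chi')\leqslant F(e_1)$, so $\chi'=\chi_1$. The energies therefore converge. So does each of the two lower semicontinuous terms $\|\theta^n-\theta_*\|^2$ and $P(\chi^n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
The proof of Proposition~\ref{prop:erase} does not use the identity $\E(0)=F(e(0))$, so it applies from any starting time. Apply it on $[s_0,T]$, with $s_0=T-t_1$ and $s_1=T-t_1/2$. By Lemma~\ref{lem:compact}, the conclusion follows if the tolerance in the proposition is small enough. Solutions exist by Proposition~\ref{prop:existence}.
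\end{proof}

\section{States near the equilibrium}\label{sec:static}

From now on $(\theta_*,\chi_*)$ is a strictly minimal regular equilibrium. We take it as the pair $(\theta_1,\chi_1)$, so that
\[
w=\chi-\chi_*,\qquad z=e-e_*=v+w.
\]
Time plays no role in this section.

\subsection{Graphs}
Let $h\in C^1(\Gamma)$ satisfy $\|h\|_{C^1}\leqslant\varepsilon_0$, where $\varepsilon_0<\min\{1,\rho/2\}$ is fixed below. Let $\chi_h$ equal $1_{\{r<h(y)\}}$ in the tube and $\chi_*$ elsewhere, and put $w_h:=\chi_h-\chi_*$. If $\Gamma=\emptyset$, then $\chi_h$ means $\chi_*$.

For $\varphi\in H_0^1(\Omega)$, let $\tilde\varphi(y,r):=m(r)\varphi(y+r\nu(y))$ and $\varphi^\sharp(y):=\|\partial_r\tilde\varphi(y,\cdot)\|_{L^2(-\rho,\rho)}$. Then
\begin{equation}\label{eq:holder}
|\tilde\varphi(y,r)-\tilde\varphi(y,r')|\leqslant|r-r'|^{1/2}\varphi^\sharp(y),\qquad\|\varphi^\sharp\|_{L^2(\Gamma)}\lesssim\|\nabla\varphi\|.
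\end{equation}
Since $\int_\Omega w_h\varphi=\int_\Gamma\int_0^{h(y)}\tilde\varphi\dd r\dd y$, it follows that
\begin{equation}\label{eq:layer}
\|w_h-h\delta_\Gamma\|_{-1}\lesssim\|h\|_{L^\infty}^{1/2}\|h\|_{L^2}.
\end{equation}

We have $E(\theta_*+v,\chi_h)-F(e_*)=\frac12\|v\|^2+\A(h)$, where
\[
\A(h):=\int_\Gamma\Big(\sigma m(h)\sqrt{1+|\nabla h|^2/\gamma(h)^2}-\sigma-\theta_*\int_0^hm(r)\dd r\Big).
\]
The integrand is a smooth function of $(h,\nabla h)$. By \eqref{eq:jac} and $\sigma H=\theta_*$, its Taylor expansion starts with $\frac\sigma2(|\nabla h|^2-bh^2)$. Hence
\begin{equation}\label{eq:taylor}
|2\A(h)-q(h,h)|\lesssim\|h\|_{C^1}\|h\|_{H^1}^2,\qquad|\A'(h)g-q(h,g)|\lesssim\|g\|_{C^1}\|h\|_{H^1}^2.
\end{equation}
Insert \eqref{eq:layer} and \eqref{eq:taylor} into \eqref{eq:garding}. The errors are $O(\varepsilon_0\|h\|_{H^1}^2)$, and we fix $\varepsilon_0$ small enough to absorb them. This gives
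\begin{equation}\label{eq:coercive}
\|(v,h)\|_\V^2\lesssim\|v\|^2+\min\{2\A(h),\A'(h)h\}+2K_0\|v+w_h\|_{-1}^2.
\end{equation}

Suppose finally that $v\in H_0^1(\Omega)$ and that $(\theta_*+v,\chi_h)$ satisfies \eqref{eq:GT}. For smooth $g$, take a field $X$ equal to $g(y)\nu(y)$ for $|r|\leqslant\rho/2$. For small $s$, its flow at time $s$ carries the graph of $h$ to that of $h+sg$. So \eqref{eq:GT} becomes
\begin{equation}\label{eq:GTgraph}
\A'(h)g=\int_\Gamma\tilde v(y,h(y))\,g(y)\dd y.
\end{equation}
By density, this holds for all $g\in C^1(\Gamma)$.

\subsection{Minimal pairs with bounded temperature}

\begin{lemma}\label{lem:graph}
For every $M$ there is $\delta_M>0$ with the following property. If $(\theta,\chi)$ is minimal, $\|\theta\|_{L^{2d}}\leqslant M$ and $\|\chi-\chi_*\|_{L^1}\leqslant\delta_M$, then $\chi=\chi_h$ for some $h$ with $\|h\|_{C^1}\leqslant\varepsilon_0$.
\end{lemma}

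\begin{proof}
It suffices to consider a sequence of such pairs with $\chi^n\to\chi_*$ in $L^1$, and to prove the claim for large $n$. By \eqref{eq:min} and H\"older's inequality,
\begin{equation}\label{eq:almost}
P(\chi^n)\leqslant P(\chi')+C\|\chi^n-\chi'\|_{L^1}^{1-\frac1{2d}}\qquad\text{for all }\chi'\in\X.
\end{equation}

\emph{Near the wall.} Let $U_s:=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<s\}$. Fix a small $s_*$ such that $U_{2s_*}$ does not meet $\Gamma$, and put $V(s):=\int_{U_s}|\chi^n-\chi_*|$. Take $\chi'$ equal to $\chi_*$ in $U_s$ and to $\chi^n$ elsewhere. For a.e.\ $s<2s_*$ we get
\[
|\nabla\chi^n|(U_s)\leqslant V'(s)+CV(s)^{1-\frac1{2d}}.
\]
The set $U_s\cap\{\chi^n\neq\chi_*\}$ has perimeter $|\nabla\chi^n|(U_s)+V'(s)$ in $\Omega$. The relative isoperimetric inequality thus gives $V^{1-1/d}\lesssim V'+V^{1-1/(2d)}$, and the last term is absorbed for large $n$. If $V(s_*)>0$, integration yields $V(2s_*)\gtrsim s_*^d$, which is false for large $n$. So $\chi^n=\chi_*$ in $U_{s_*}$.

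\emph{In the interior.} By \eqref{eq:almost}, $\chi^n$ minimizes the perimeter in balls of radius $r$ up to an error $Cr^{d-1+1/2}$, uniformly in $n$. For such a sequence, converging in $L^1$ to a smooth set, Tamanini's theorem \cite[Theorem 1.9]{Ta} gives the following. Let $\Sigma_n$ be the support of $|\nabla\chi^n|$, and let $x_n\in\Sigma_n$ tend to $x\in\Omega$. Then $x\in\Gamma$, the set $\Sigma_n$ is a $C^1$ hypersurface near $x_n$ for large $n$, and its outer normal at $x_n$ tends to $\nu(x)$.

Hence, for large $n$, $\Sigma_n$ is a compact $C^1$ hypersurface in a shrinking neighborhood of $\Gamma$, and its normal is uniformly close to $\nu$. Outside this neighborhood $\chi^n=\chi_*$. Each normal segment of the tube therefore starts in the liquid and ends in the solid. It can cross $\Sigma_n$ only transversally and outwards, so it crosses exactly once. The implicit function theorem gives $\chi^n=\chi_{h^n}$, with $h^n\to0$ in $C^1(\Gamma)$.
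\end{proof}

The equilibrium need not minimize $F$, even locally. It becomes a global minimizer once a weak norm is added.

\begin{lemma}\label{lem:global}
There is $K\geqslant K_0+1$ such that
\[
F(e)-F(e_*)+(K-1)\|e-e_*\|_{-1}^2\geqslant0\qquad\text{for all }e\in L^2(\Omega).
\]
\end{lemma}

\begin{proof}
For $n\geqslant K_0$, the direct method gives a minimizer $(\theta^n,\chi^n)$ in $L^2(\Omega)\times\X$ of
\[
J_n(\theta,\chi):=E(\theta,\chi)-F(e_*)+n\|\theta+\chi-e_*\|_{-1}^2.
\]
The minimum is at most $0$, and $E$ is bounded below. So Lemma~\ref{lem:compact} gives $\chi^n\to\chi_*$. Varying $\chi$ at fixed enthalpy shows that the pair is minimal. Varying $\theta$ gives $v^n+2n(-\Delta)^{-1}(v^n+w^n)=0$, that is,
\[
v^n\in H_0^1(\Omega),\qquad-\Delta v^n+2nv^n=-2nw^n.
\]
Since $|w^n|\leqslant1$, the maximum principle gives $|v^n|\leqslant1$. By Lemma~\ref{lem:graph}, $\chi^n$ is a graph for large $n$. Then \eqref{eq:coercive} shows that $\min J_n\geqslant0$. Take $K=n+1$.
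\end{proof}

\subsection{A nonlinear spectral gap}
For a pair with $v\in H_0^1(\Omega)$, define $N\geqslant0$ and $\Rem_k$ by
\[
N^2:=E(\theta,\chi)-F(e_*)+K\|z\|_{-1}^2,\qquad\Rem_k:=\lambda_k\int_\Omega w\psi_k-\int_\Gamma vh_k .
\]
Lemma~\ref{lem:global} gives $N\geqslant\|z\|_{-1}$. We shall see that $\Rem_k$ is the nonlinear error in the equation of the $k$-th mode.

\begin{proposition}\label{prop:gap}
For every $M$ there are $\mu_*$ and $C$ with the following property. Let $(\theta,\chi)$ be a minimal pair, with $v\in H_0^1(\Omega)$, that satisfies \eqref{eq:GT}. Suppose that $D>1$ or $\|\theta\|_{L^{2d}}\leqslant M$. If $\mu\geqslant\mu_*$ and $N\leqslant\mu^{-d-1}$, then
\begin{align}
\mu^2N^2&\leqslant C\big(D+\mu^4\|\Pi_\mu z\|_{-1}^2\big),\label{eq:gap}\\
|\Rem_k|&\leqslant e^{C\mu}\big(N^2+\sqrt{ND}+D\big)\qquad\text{for }k\in I_\mu.\label{eq:rem}
\end{align}
\end{proposition}

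\begin{proof}
We use \eqref{eq:eigbound}, whose proof does not involve $\omega$.

\textbf{Case 1:} $D>1$. Then $\mu^2N^2\leqslant1<D$. Moreover, $|w|\leqslant1$ and the trace inequality give $|\Rem_k|\leqslant e^{C\mu}(1+\sqrt D)\leqslant2e^{C\mu}D$.

\textbf{Case 2:} $\|\theta\|_{L^{2d}}\leqslant M$. We have $E(\theta,\chi)\leqslant F(e_*)+N^2$ and $\|z\|_{-1}\leqslant N$. If $\mu_*$ is large, Lemmas~\ref{lem:compact} and \ref{lem:graph} show that $\chi=\chi_h$ with $\|h\|_{C^1}\leqslant\varepsilon_0$. By \eqref{eq:layer}, \eqref{eq:taylor} and \eqref{eq:coercive},
\[
N\lesssim\|(v,h)\|_\V\lesssim N.
\]
Since $\|h\|_{C^1}\leqslant1$ and $\Gamma$ has dimension $d-1$, we have $\|h\|_{L^\infty}^{d+1}\lesssim\|h\|_{L^2}^2$. Thus
\[
\|h\|_{L^\infty}^{1/2}\lesssim N^{1/(d+1)}\leqslant\mu^{-1}.
\]
From \eqref{eq:high} and \eqref{eq:layer} we deduce
\begin{equation}\label{eq:zlow}
\|z\|_{-1}\leqslant\|\Pi_\mu z\|_{-1}+C\mu^{-1}N.
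\end{equation}

Take $g=h$ in \eqref{eq:GTgraph}. By \eqref{eq:holder},
\[
\Big|\A'(h)h-\int_\Omega vw\Big|\leqslant\int_\Gamma|h|^{3/2}v^\sharp\lesssim\mu^{-1}N\sqrt D .
\]
Also $\|v\|^2+\int vw=\int vz\leqslant\sqrt D\,\|z\|_{-1}$. Hence \eqref{eq:coercive} and \eqref{eq:zlow} give
\begin{align*}
N^2&\lesssim\sqrt D\,\|z\|_{-1}+\|z\|_{-1}^2+\mu^{-1}N\sqrt D\\
&\lesssim\sqrt D\,\|\Pi_\mu z\|_{-1}+\|\Pi_\mu z\|_{-1}^2+\mu^{-1}N\sqrt D+\mu^{-2}N^2 .
\end{align*}
For $\mu_*$ large, Young's inequality yields $N^2\lesssim\mu^{-2}D+\mu^2\|\Pi_\mu z\|_{-1}^2$. This is \eqref{eq:gap}.

Next, use \eqref{eq:eigen} with $g=h$ and \eqref{eq:GTgraph} with $g=h_k$ to write
\[
\Rem_k=\lambda_k\Big(\int_\Omega w_h\psi_k-\int_\Gamma h\psi_k\Big)+\big(q(h,h_k)-\A'(h)h_k\big)+\int_\Gamma\big(\tilde v(y,h(y))-\tilde v(y,0)\big)h_k .
\]
The first term is $O(\mu^2\|\psi_k\|_{W^{1,\infty}}\|h\|_{L^2}^2)$. The second is $O(\|h_k\|_{C^1}\|h\|_{H^1}^2)$, by \eqref{eq:taylor}. The third is $O(\|h_k\|_{L^\infty}\|h\|_{L^1}^{1/2}\sqrt D)$, by \eqref{eq:holder}. With \eqref{eq:eigbound}, this proves \eqref{eq:rem}.
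\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:necessary}}\label{sec:main}

\subsection{Estimates for all solutions}
Given a solution, define for every $t$
\[
N(t)^2:=\E(t)-F(e_*)+K\|z(t)\|_{-1}^2,\qquad a_k(t):=\langle z(t),\psi_k\rangle .
\]
For a.e.\ $t$, $N(t)$ is the quantity attached to $(\theta(t),\chi(t))$ in Proposition~\ref{prop:gap}. By Lemma~\ref{lem:global},
\begin{equation}\label{eq:Ndist}
\|z(t)\|_{-1}\leqslant N(t),\qquad\dist(e(t))^2\leqslant2N(t)^2,\qquad N(0)^2\leqslant K\,\dist(e^0)^2.
\end{equation}
Since $\|\partial_tz\|_{-1}\leqslant\sqrt D+C\|u\|_{L^2(\omega)}$, \eqref{eq:energy} and Young's inequality give
\begin{equation}\label{eq:dN}
N(t)^2-N(s)^2\leqslant\int_s^t\Big(-\frac14D+CN^2+C\|u\|_{L^2(\omega)}^2\Big)\qquad\text{for all }s\leqslant t.
\end{equation}
By Gr\"onwall's lemma,
\begin{equation}\label{eq:gronwall}
N(t)^2+\frac14\int_s^tD\leqslant e^{C(t-s)}\Big(N(s)^2+C\int_s^t\|u\|_{L^2(\omega)}^2\Big).
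\end{equation}
Finally, testing the equation against $\psi_k$ and using \eqref{eq:eigen}, we find
\begin{equation}\label{eq:modes}
a_k'+\lambda_ka_k=\int_\omega u\psi_k+\Rem_k .
\end{equation}

\subsection{One step of the feedback}
Assume the hypothesis of Theorem~\ref{thm:main} on $\omega$. By \eqref{eq:spectral}, the Gram matrix $\mathbf M_\mu:=(\int_\omega\psi_j\psi_k)_{j,k\in I_\mu}$ is invertible, with $\|\mathbf M_\mu^{-1}\|\leqslant e^{C\mu}$.

Given a time $s$ and a length $\ell$, we define a control on $(s,s+\ell)$. On the first half of this interval,
\begin{equation}\label{eq:law}
u(t)=\sum_{k\in I_\mu}c_k(t)\psi_k|_\omega,\qquad c(t):=-\frac2\ell\,\mathbf M_\mu^{-1}\big(e^{-\lambda_k(t-s)}a_k(s)\big)_{k\in I_\mu}.
\end{equation}
On the second half, $u=0$. This control is a bounded linear function of $z(s)\in H^{-1}(\Omega)$.

\begin{proposition}\label{prop:step}
There are constants $C_1,\beta,L,\mu_0\geqslant1$, with $\beta\geqslant C_1+1$, for which the following holds. Let $\mu\geqslant\mu_0$, $\ell=L/\mu$, and $0\leqslant t_1\leqslant s<s+\ell\leqslant1$. Consider a solution such that
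\[
\zl(t_1)=0,\qquad|u|\leqslant1\ \text{ on }(t_1,s)\times\omega,\qquad N(s)\leqslant e^{-\beta\mu},
\]
and whose control on $J:=[s,s+\ell]$ is the one just defined. Then
\begin{gather}
\|u\|_{L^\infty(J\times\omega)}+\sup_JN+\Big(\int_JD\Big)^{1/2}\leqslant e^{C_1\mu}N(s)\leqslant1,\label{eq:step1}\\
N(s+\ell)\leqslant e^{-\beta\mu/4}N(s).\label{eq:step2}
\end{gather}
\end{proposition}

\begin{proof}
Put $\delta:=N(s)$. The constants $C_1,C_2,C_3,c_0$ below do not depend on $\beta$ or $L$.

\textbf{Step 1.} \emph{The solution stays close.} We have $1/\ell\leqslant\mu$, $\ell\leqslant1$ and $\lambda_k\geqslant-K_0$. Proposition~\ref{prop:spectral} and \eqref{eq:Ndist} therefore give $\|u\|_{L^\infty(J\times\omega)}\leqslant e^{C\mu}\delta$. Together with \eqref{eq:gronwall}, this proves the first inequality in \eqref{eq:step1}. If $\beta\geqslant C_1+1$ and $\mu_0$ is large, then
\[
e^{C_1\mu}\delta\leqslant e^{-\mu}\leqslant\mu^{-d-1}\leqslant1 .
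\]
In particular $|u|\leqslant1$ from time $t_1$ to time $s+\ell$. By the maximum principle, $|\zl|\leqslant1$ on $J$. Lemma~\ref{lem:latent}(2) now shows that Proposition~\ref{prop:gap} applies at a.e.\ $t\in J$, provided that $\mu_0\geqslant\mu_*$.

\textbf{Step 2.} \emph{The low modes.} By \eqref{eq:rem} and \eqref{eq:step1}, we have $\int_J|\Rem_k|\leqslant e^{C\mu}\delta^{3/2}$ for $k\in I_\mu$. On the first half of $J$, the law \eqref{eq:law} gives
\[
\int_\omega u(t)\psi_k=-\frac2\ell\,e^{-\lambda_k(t-s)}a_k(s).
\]
So in Duhamel's formula for \eqref{eq:modes}, the control cancels the initial value from time $s+\ell/2$ on. Thus $a_k(t)=\int_s^te^{-\lambda_k(t-t')}\Rem_k(t')\dd t'$ on the second half of $J$. Since $\#I_\mu\lesssim\mu^{2d}$,
\[
\|\Pi_\mu z(t)\|_{-1}\leqslant e^{C_2\mu}\delta^{3/2}\qquad\text{for }t\in[s+\ell/2,s+\ell].
\]

\textbf{Step 3.} \emph{Dissipation.} On the second half of $J$ the control vanishes. Insert \eqref{eq:gap} into \eqref{eq:dN}. For $\mu_0$ large, there is $c_0>0$ such that
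\[
N(t)^2-N(t')^2\leqslant\int_{t'}^t\big(-c_0\mu^2N^2+\mu^4e^{2C_2\mu}\delta^3\big)
\]
for all $t'\leqslant t$ in this half. It follows that $e^{c_0\mu^2t}\big(N(t)^2-c_0^{-1}\mu^2e^{2C_2\mu}\delta^3\big)$ is nonincreasing there. Using \eqref{eq:step1} at time $s+\ell/2$, we obtain
\[
N(s+\ell)^2\leqslant e^{(2C_1-c_0L/2)\mu}\delta^2+e^{C_3\mu}\delta^3 .
\]
Choose $\beta:=\max\{C_1+1,2C_3+2\}$, and then $L\geqslant1$ with $c_0L/2\geqslant2C_1+\beta/2+1$. Each of the two terms is then at most $e^{-\mu}e^{-\beta\mu/2}\delta^2$. This proves \eqref{eq:step2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\textbf{Step 1.} \emph{The feedback.} Let $T':=\min\{T,1\}$. Choose $\mu_1\geqslant\mu_0$ with $5L/\mu_1\leqslant T'/2$, and put $\mu_j:=(5/4)^{j-1}\mu_1$.

Apply Proposition~\ref{prop:erase} to the pair $(\theta_*,\chi_*)$, for which $v_1=0$. Take $\eta$ with $\eta+K\eta^2\leqslant e^{-2\beta\mu_1}$, and $\tau$ so small that also $t_1=\sqrt\tau<T'/2$. Let $\mathbf K_0$ be $\mathbf K^\tau$, extended by zero to $(0,t_1)$. Every solution with this control satisfies
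\begin{equation}\label{eq:entry}
\zl(t_1)=0,\qquad N(t_1)\leqslant e^{-\beta\mu_1}.
\end{equation}
For $j\geqslant1$, put $t_{j+1}:=t_j+L/\mu_j$. Let $\mathbf K_j$ be the control of the previous subsection, with $s=t_j$, $\mu=\mu_j$ and $\ell=L/\mu_j$. The times $t_j$ increase to $T_0=t_1+5L/\mu_1<T'$. None of these choices depends on $e^0$.

\textbf{Step 2.} \emph{Convergence.} Consider a solution that obeys \eqref{eq:feedback} on the interval where it is defined. We claim that, for $j\geqslant1$,
\[
|u|\leqslant1\ \text{ on }(t_1,t_j)\times\omega,\qquad N(t_j)\leqslant e^{-\beta(\mu_j-\mu_1)}N(t_1)\leqslant e^{-\beta\mu_j}.
\]
For $j=1$ this follows from \eqref{eq:entry}. Proposition~\ref{prop:step} gives the inductive step, because $\mu_{j+1}-\mu_j=\mu_j/4$. By \eqref{eq:step1} and $\beta\geqslant C_1+1$,
\begin{equation}\label{eq:final}
\|u\|_{L^\infty((t_j,t_{j+1})\times\omega)}+\sup_{[t_j,t_{j+1}]}N+\Big(\int_{t_j}^{t_{j+1}}D\Big)^{1/2}\leqslant e^{\beta\mu_1-\mu_j}N(t_1).
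\end{equation}
On $[0,t_1]$, the boundedness of $\mathbf K_0$, \eqref{eq:Ndist} and \eqref{eq:gronwall} give
\begin{equation}\label{eq:first}
\|u\|_{L^2((0,t_1)\times\omega)}+\sup_{[0,t_1]}N\leqslant C_T\,\dist(e^0).
\end{equation}

Now let the solution be a closed-loop solution on $[0,T]$. Apply \eqref{eq:gronwall} with $s=t_j$ and $t\geqslant T_0$, and let $j\to\infty$. By \eqref{eq:final}, $N(t)=0$, so $e(t)=e_*$ on $[T_0,T]$. Strict minimality then gives $(\theta(t),\chi(t))=(\theta_*,\chi_*)$ for a.e.\ such $t$. The bound \eqref{eq:cost} follows from \eqref{eq:Ndist}, \eqref{eq:final} and \eqref{eq:first}.

\textbf{Step 3.} \emph{Existence.} Apply Proposition~\ref{prop:existence} successively on the intervals $[t_j,t_{j+1}]$, with the controls \eqref{eq:feedback}. We obtain a pair on $[0,T_0)$ that is a solution on each $[0,t_j]$. By \eqref{eq:final}, both $u$ and $\nabla\theta$ are square integrable up to time $T_0$. Moreover, $e(t)\to e_*$ in $H^{-1}(\Omega)$ and $\E(t)\to F(e_*)$ as $t\uparrow T_0$. Extending the pair by the equilibrium gives a closed-loop solution on $[0,T]$.\qed

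\subsection{Proof of Theorem \ref{thm:necessary}}
If $G=\T^{d-1}\times(\alpha,\alpha')$, let $\psi=\sin(\pi(x_d-\alpha)/(\alpha'-\alpha))$ in $G$. If $G$ is a ball, let $\psi$ be a Dirichlet eigenfunction of $G$ whose angular part is a spherical harmonic of degree one. Extend $\psi$ by zero to $\Omega$.

Then $\psi$ vanishes on $\Gamma$. The jump of its normal derivative is locally constant in the first case, and of degree one in the second. In both cases it lies in the kernel of $q$. So $\psi$ solves \eqref{eq:eigen}, and after normalization we may choose the basis so that $\psi=\psi_k$ for some $k$. By hypothesis, $\psi_k=0$ a.e.\ in $\omega$.

Take $e^0=e_*+\varepsilon\psi_k$. Since $F(e^0)\leqslant F(e_*)+\frac12\varepsilon^2\|\psi_k\|^2$, we have $\dist(e^0)\lesssim\varepsilon$. For any solution with $\|u\|_{L^2}\leqslant C\,\dist(e^0)$, \eqref{eq:gronwall} gives
\[
\sup_{[0,T]}N^2+\int_0^TD=O(\varepsilon^2).
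\]
As $d\leqslant3$, Sobolev's inequality bounds $\|\theta\|_{L^{2d}}$ whenever $D\leqslant1$. Fix $\mu\geqslant\mu_*$ with $\mu^2\geqslant\lambda_k$. For small $\varepsilon$, Proposition~\ref{prop:gap} applies at a.e.\ time, and so $\int_0^T|\Rem_k|=O(\varepsilon^{3/2})$. The control term in \eqref{eq:modes} vanishes. Hence
\[
a_k(T)=\varepsilon e^{-\lambda_kT}\|\psi_k\|^2+O(\varepsilon^{3/2}),
\]
which is nonzero for small $\varepsilon$.\qed

\section{Epilogue}\label{sec:epilogue}

For Luckhaus solutions, neither the size nor the topology of the initial state obstructs exact control to a strictly minimal regular equilibrium, provided the source acts in every component of the target phases. We leave three questions open.

\begin{enumerate}
\item \textbf{A source in one phase.} Theorem~\ref{thm:approx} needs only $|\omega|>0$, and Theorem~\ref{thm:necessary} rules out only a linear bound on the cost. Can every weak solution be brought exactly to the flat state, with larger controls, from a source in one half of the box?
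\item \textbf{Other targets.} The interface of the solution may touch the wall, but that of our exact target may not, and the target is stationary. Removing either restriction requires new versions of Propositions~\ref{prop:spectral} and \ref{prop:gap}.
\item \textbf{Other nucleation rules.} Proposition~\ref{prop:erase} uses the constant $\frac12$ in \eqref{eq:min}. If it is replaced by a large constant, is there a positive minimal time for global control?
\end{enumerate}

\appendix
\section{Toolkit}

The next result is essentially due to Luckhaus \cite{Lu}; see also \cite{RS}. We include a proof in order to have exactly the properties in Definition~\ref{def:sol}.

\begin{proposition}\label{prop:existence}
For every $e^0\in L^2(\Omega)$ and $u\in L^2((0,T)\times\omega)$, a solution exists. Every solution on $[0,T]$ can be continued to any longer bounded interval, with any square-integrable control.
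\end{proposition}

\begin{proof}
\textbf{Step 1.} \emph{The scheme.} Let $\epsilon=T/n$ and $e_0=e^0$. Let $f_j$ be the mean of $u1_\omega$ over $((j-1)\epsilon,j\epsilon)$. Choose $(\theta_j,\chi_j)$ minimizing
\[
E(\theta,\chi)+\frac1{2\epsilon}\|\theta+\chi-e_{j-1}-\epsilon f_j\|_{-1}^2,
\]
and put $e_j=\theta_j+\chi_j$. Varying $\chi$ at fixed enthalpy shows that this pair is minimal. Varying $\theta$ gives $\theta_j-\theta_*\in H_0^1(\Omega)$ and $e_j-e_{j-1}=\epsilon(\Delta\theta_j+f_j)$.

Next keep $\theta_j$ fixed, and transport $\chi_j$ for a time $s$ by the flow of a field $X\in C_c^\infty(\Omega;\R^d)$. The result $\chi^s$ satisfies $\partial_s\chi^s=-\dv(\chi^sX)+\chi^s\dv X$, so $\|\chi^s-\chi_j\|_{-1}=O(s)$. The functional therefore changes by
\[
\sigma\big(P(\chi^s)-P(\chi_j)\big)-\int_\Omega\theta_j(\chi^s-\chi_j)+O(s^2).
\]
Differentiating at $s=0$ gives \eqref{eq:GT}. Finally, comparison with a minimal pair of enthalpy $e_{j-1}$ gives
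\begin{equation}\label{eq:discrete}
F(e_j)+\frac\epsilon2\|\nabla\theta_j\|^2\leqslant F(e_{j-1})+\frac\epsilon2\|f_j\|_{-1}^2 .
\end{equation}

\textbf{Step 2.} \emph{Compactness.} Let $\theta^n,\chi^n,e^n$ be the piecewise constant interpolants, with $e^n(0)=e^0$. By \eqref{eq:discrete}, their energies are uniformly bounded, and so is $\int_0^T\|\nabla\theta^n\|^2$. The piecewise affine interpolants of $(e_j)$ are bounded in $L^\infty(0,T;L^2)\cap H^1(0,T;H^{-1})$. Along a subsequence, $e^n$ therefore converges uniformly in $H^{-1}(\Omega)$ to some $e$.

An element of $H_0^1(\Omega)$ with values in $\{-1,0,1\}$ is zero. So for each $B$, the map $(\theta,\chi)\mapsto\theta+\chi\in H^{-1}(\Omega)$ is injective on the set
\[
\{(\theta,\chi):\theta-\theta_*\in H_0^1(\Omega),\ \|\nabla\theta\|\leqslant B,\ \chi\in\X,\ P(\chi)\leqslant B\}.
\]
This set is compact in $L^2\times L^2$, so the inverse map is uniformly continuous. By Chebyshev's inequality, $(\theta^n,\chi^n)$ is then Cauchy in measure on $(0,T)$, with values in $L^2\times L^2$. Along a further subsequence, it converges for a.e.\ $t$ to a pair $(\theta(t),\chi(t))$, and $\nabla\theta^n\rightharpoonup\nabla\theta$ in $L^2$. This gives property (1) of Definition~\ref{def:sol}.

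\textbf{Step 3.} \emph{The limit.} Inequality \eqref{eq:min} passes to the limit by lower semicontinuity. Applied to $\chi^n(t)$ with $\chi'=\chi(t)$, it also gives $P(\chi^n(t))\to P(\chi(t))$ for a.e.\ $t$. By Reshetnyak's continuity theorem \cite[Theorem 2.39]{AFP}, the left side of \eqref{eq:GT} converges boundedly for a.e.\ $t$. The right side converges weakly in $L^2(0,T)$. Using a countable dense family of fields $X$, we obtain property (2).

By \eqref{eq:discrete} and Helly's theorem, we may assume that $F(e^n(t))$ converges for every $t$ to some $\E(t)$. This function satisfies \eqref{eq:energy}. It equals $F(e(t))$ for $t=0$ and for a.e.\ $t$. Since $F$ is lower semicontinuous on $H^{-1}(\Omega)$, we have $\E(t)\geqslant F(e(t))$ for all $t$. This is property (3).

To continue a solution, note that $F(e(T))\leqslant\E(T)<\infty$, and restart from $e(T)$. The function $\E$ can only jump downwards at the junction, so \eqref{eq:energy} is preserved.
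\end{proof}

\begin{thebibliography}{99}

\bibitem{AFM} E. Acerbi, N. Fusco and M. Morini, \emph{Minimality via second variation for a nonlocal isoperimetric problem}, Comm. Math. Phys. 322 (2013), 515--557.

\bibitem{ACU} F. Alabau-Boussouira, P. Cannarsa and C. Urbani, \emph{Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control}, NoDEA Nonlinear Differential Equations Appl. 29 (2022), Paper 38.

\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, \emph{Observability inequalities and measurable sets}, J. Eur. Math. Soc. 16 (2014), 2433--2475; arXiv:1202.4876.

\bibitem{AFLS} R. K. C. Ara\'ujo, E. Fern\'andez-Cara, J. L\'imaco and D. A. Souza, \emph{Remarks on the control of two-phase Stefan free-boundary problems}, arXiv:2402.06710.

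\bibitem{Ba} V. Barbu, \emph{Boundary controllability of phase-transition region of a two-phase Stefan problem}, arXiv:2008.11382.

\bibitem{BFS} J. A. B\'arcena-Petisco, E. Fern\'andez-Cara and D. A. Souza, \emph{Exact controllability to the trajectories of the one-phase Stefan problem}, arXiv:2204.04750.

\bibitem{CL} M. Cicalese and G. P. Leonardi, \emph{A selection principle for the sharp quantitative isoperimetric inequality}, Arch. Ration. Mech. Anal. 206 (2012), 617--643.

\bibitem{FPZ} C. Fabre, J.-P. Puel and E. Zuazua, \emph{Approximate controllability of the semilinear heat equation}, Proc. Roy. Soc. Edinburgh Sect. A 125 (1995), 31--61.

\bibitem{GM} B. Geshkovski and D. Maity, \emph{Control of the Stefan problem in a periodic box}, arXiv:2203.03012.

\bibitem{JMPS} V. Julin, M. Morini, M. Ponsiglione and E. Spadaro, \emph{The asymptotics of the area-preserving mean curvature and the Mullins--Sekerka flow in two dimensions}, Math. Ann. 387 (2023), 1969--1999.

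\bibitem{KN} T. Kotake and M. S. Narasimhan, \emph{Regularity theorems for fractional powers of a linear elliptic operator}, Bull. Soc. Math. France 90 (1962), 449--471.

\bibitem{LR} G. Lebeau and L. Robbiano, \emph{Contr\^ole exact de l'\'equation de la chaleur}, Comm. Partial Differential Equations 20 (1995), 335--356.

\bibitem{LY} J. L\'imaco and L. P. Yapu, \emph{Local controllability of free boundary three-dimensional semilinear radial parabolic equations}, arXiv:2511.10795.

\bibitem{Lu} S. Luckhaus, \emph{Solutions for the two-phase Stefan problem with the Gibbs--Thomson law for the melting temperature}, European J. Appl. Math. 1 (1990), 101--111.

\bibitem{Ma} F. Marbach, \emph{Time-iteration methods for controllability}, arXiv:2602.19272.

\bibitem{Mi} L. Miller, \emph{A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups}, Discrete Contin. Dyn. Syst. Ser. B 14 (2010), 1465--1485.

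\bibitem{MN} C. B. Morrey and L. Nirenberg, \emph{On the analyticity of the solutions of linear elliptic systems of partial differential equations}, Comm. Pure Appl. Math. 10 (1957), 271--290.

\bibitem{Ro} M. R\"oger, \emph{Solutions for the Stefan problem with Gibbs--Thomson law by a local minimisation}, Interfaces Free Bound. 6 (2004), 105--133.

\bibitem{RS} R. Rossi and G. Savar\'e, \emph{Gradient flows of non convex functionals in Hilbert spaces and applications}, ESAIM Control Optim. Calc. Var. 12 (2006), 564--614.

\bibitem{Ta} I. Tamanini, \emph{Regularity results for almost minimal oriented hypersurfaces in $\R^n$}, Quaderni del Dipartimento di Matematica dell'Universit\`a di Lecce 1 (1984), 1--92.

\bibitem{Ve} S. Vessella, \emph{A continuous dependence result in the analytic continuation problem}, Forum Math. 11 (1999), 695--703.

\bibitem{Xi} S. Xiang, \emph{Small-time local stabilization of the two-dimensional incompressible Navier--Stokes equations}, Ann. Inst. H. Poincar\'e C Anal. Non Lin\'eaire 40 (2023), 1487--1511.

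\end{thebibliography}

\end{document}
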